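# One Self-interacting Particle Suffices for Simulation-based Linear Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual ensemble Kalman filter (EnKF) of Joshi, Taghvaei, Mehta and Meyn obtains the linear quadratic regulator (LQR) gain by inverting the covariance of an ensemble, which must have more members than the state has dimensions. This paper asks whether an ensemble is needed at all. We couple a single particle to the running covariance of its own past. For every controllable and observable plant, the resulting gain is almost surely stabilizing at every positive time, carries a computable bound on its excess cost, and converges to the optimal gain. With $d$ states, $m$ inputs and simulation time $t$, the excess cost is asymptotically dominated in law by $\chi^2_{md}/t$. This bound is the same for all plants, and it is sharp. Convergence holds even when the mean-field process is not ergodic, because the EnKF interaction turns the particle's memory into a Nosé–Hoover thermostat.

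## 1. Introduction

In simulation-based reinforcement learning (RL), a feedback law is designed by running a model whose parameters are not given explicitly. A standard test case is the LQR problem

$$
\min_K\ J(K)=\mathsf E\int_0^\infty\big(|Cx_s|^2+u_s^\top Ru_s\big)\,ds,\qquad \dot x_s=Ax_s+Bu_s,\quad u_s=Kx_s, \tag{1}
$$

where $x_s\in\mathbb R^d$ and $u_s\in\mathbb R^m$. Write $Q=C^\top C$ and $D=BR^{-1}B^\top$. We take $x_0\sim\mathcal N(0,D)$, so that $J$ is the squared $H_2$ norm for disturbances entering with the input.

**Assumption 1.** $(A,B)$ is controllable, $(A,C)$ is observable, and $R\succ0$.

This is the only assumption on the model. The optimal gain is $K^\infty=-R^{-1}B^\top P$, with cost $J^*$, where $P\succ0$ solves the algebraic Riccati equation (ARE)

$$
A^\top P+PA+Q-PDP=0. \tag{2}
$$

Joshi, Taghvaei, Mehta and Meyn [1] approximate $P^{-1}$ by the empirical covariance of $N$ copies of the model. The copies run backward in time, are driven by white noise, and are coupled through an EnKF gain. Their motivation is data assimilation, where ensembles with $N\ll d$ are routine. However, their control law inverts the covariance, so it is undefined unless $N>d$. It becomes exact only as $N\to\infty$.

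We study the opposite extreme, in which the average over particles is replaced by an average over the past of one particle:

$$
dY_t=\underbrace{-AY_t\,dt+B\,d\eta_t}_{\text{one copy of the model}}\;-\;\underbrace{\frac1{2(1+t)}\Big(\int_0^tY_s(CY_s)^\top ds\Big)CY_t\,dt}_{\text{interaction with its own past}},\qquad Y_0=0. \tag{3}
$$

Here $\eta$ is a Wiener process with covariance $R^{-1}$. The variable $t$ is the time elapsed in the backward simulation, which explains the sign of $A$. The matrix $-A$ may be unstable, and the particle starts with no feedback.

*Can this one particle stabilize itself and find the optimal control law?*

### 1.1 Contributions of this paper

**1.** The particle yields a gain $K_t$ that stabilizes the plant for every $t>0$, with probability one. No initial gain, projection or burn-in period is used. The trajectory also gives an upper bound on $J(K_t)-J^*$ that involves neither $A$ nor $P$ (Prop. 1).

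**2.** Almost surely, the running covariance converges to $P^{-1}$ and $K_t$ converges to $K^\infty$, at rate $\sqrt{\log t/t}$ (Prop. 2).

**3.** The gain satisfies a central limit theorem. The limit law of $t(J(K_t)-J^*)$ is dominated by $\chi^2_{md}$ for every plant, and no smaller law has this property. The accumulated excess cost up to time $T$ is at most $(md+o(1))\log T$ (Prop. 3).

### 1.2 Literature review

**(i) EnKF for control.** The mean-field process behind (3) is due to [1]. Its error analysis was extended in [2], using the theory of Riccati diffusions [3]. Long-time results for discrete-time filters appear in [4]. These works treat ensembles, with errors that vanish as $N\to\infty$.

**(ii) Self-interacting diffusions.** Diffusions that interact with their occupation measure were studied in [5, 6]. The idea of using one to replace a mean-field particle system is developed by Du, Jiang and Li [7] under a monotonicity condition. Du, Ren, Suciu and Wang [8] allow strong interactions for gradient drifts with nondegenerate noise and a uniform log-Sobolev inequality. Our equation is the substitution of [7] applied to the process of [1], but it falls outside both sets of hypotheses.

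**(iii) Thermostats and covariance identities.** Integral feedback on a second moment preserves an extended Gibbs measure. This is the principle of the Nosé–Hoover thermostat [9] and its stochastic versions [10, 11], and we borrow it in Lemma 1. Identity (A.5) below is a noisy, discounted relative of the Chandrasekhar equations [12]. Stabilization by an inverse Gramian goes back to Kleinman [13], and gains expressed through trajectory data are central to [14, 15].

### 1.3 Paper outline

Sec. 2 states the algorithm and the results, and Sec. 3 works out two examples. All proofs are in the appendices.

**Notation.** $\mathbb S^d$ is the space of symmetric $d\times d$ matrices. Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\tau=1+t$. In almost sure bounds, the constant in $O(\cdot)$ may be random.

## 2. LQ problem

### 2.1 Main contribution: One-particle dual EnKF

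**Step 1. Mean-field process.** In the stationary regime, the process of [1] has mean zero and covariance $P^{-1}$. In elapsed time it solves

$$
d\bar Y_t=-A\bar Y_t\,dt+B\,d\eta_t-\tfrac12\mathsf E[\bar Y_t\bar Y_t^\top]\,Q\bar Y_t\,dt .
$$

**Step 2. One-particle approximation.** Simulate (3) and record

$$
U_t=\int_0^tY_sY_s^\top ds,\qquad S_t=\frac{U_t}{1+t},\qquad L_t=S_tC^\top,\qquad Z_t=\int_0^t d\eta_s\,Y_s^\top .
$$

The last integral is an Itô integral. It is available because the algorithm generates $\eta$. The interaction term in (3) is $-\frac12L_tCY_t\,dt$.

**Optimal control.** The gain is approximated by

$$
K_t=-\big(tR^{-1}B^\top+Z_t\big)U_t^{-1}. \tag{4}
$$

If $B$ is not given, its columns are obtained from $m$ calls to the simulator. With $\hat L_t=U_tC^\top/t$, define also

$$
\gamma_t=\operatorname{Tr}\Big[U_t^{-1}\Big(Y_tY_t^\top+\tfrac1tZ_t^\top RZ_t+\tfrac12\hat L_t\hat L_t^\top+\tfrac12\int_0^t(L_s-\hat L_t)(L_s-\hat L_t)^\top ds\Big)\Big]. \tag{5}
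$$

**Proposition 1.** *Equation (3) has a unique strong solution for all $t\ge0$. With probability one, simultaneously for all $t>0$, we have $U_t\succ0$, the matrix $A+BK_t$ is Hurwitz, and*

$$
0\le J(K_t)-J^*\le\gamma_t .
$$

The proof is in Appendix A.

### 2.2 Remarks

**1. Correction term.** Without $Z_t$, formula (4) is the gain of [1] evaluated at a time-averaged covariance. That gain also converges, by Prop. 2, but it can be destabilizing at any given time (Sec. 3.1).

**2. Thermostat.** The matrix $L_t$ acts as a friction that integrates the deviation of $Y_tY_t^\top$ from a target. The target $P^{-1}$ is unknown to the algorithm and is selected by the ARE. The factor $\frac12$ in the interaction of [1] is the one that makes $\mathcal N(0,P^{-1})$ invariant when $L_t$ is frozen at $P^{-1}C^\top$.

**3. Stopping.** Neither a horizon nor an ensemble size is chosen in advance. One may stop at any time at which $\gamma_t$ is below a given tolerance. By Prop. 2, this eventually happens.

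### 2.3 Convergence and error analysis

Let $p=\operatorname{rank}C$ and $k=dp-p(p-1)/2$.

**Proposition 2.** *With probability one,*

$$
\limsup_{t\to\infty}\frac{Y_t^\top PY_t+\frac{1+t}2\|P^{1/2}(L_t-P^{-1}C^\top)\|^2}{\log t}\le k+2, \tag{6}
$$

$$
\|S_t-P^{-1}\|+\|K_t-K^\infty\|=O\big(\sqrt{\log t/t}\,\big),\qquad\gamma_t=O(\log^2t/t). \tag{7}
$$

The coordinate-free size of the gain error is the norm of $\Delta_t=R^{1/2}(K_t-K^\infty)P^{-1/2}$.

**Proposition 3.**

*(i) $\sqrt t\,\Delta_t$ converges in law to a centered Gaussian matrix whose covariance operator on $\mathbb R^{m\times d}$ is at most the identity. Moreover, $t(J(K_t)-J^*)$ converges in law, and the limit is stochastically dominated by $\chi^2_{md}$.*

*(ii) Fix $R$ and a controllable pair $(A,B)$ with $-A$ Hurwitz, and let $C=\epsilon I$. As $\epsilon\to0$, the two limit laws in (i) tend to the standard Gaussian and to $\chi^2_{md}$. Hence (i) is sharp for every $m$ and $d$.*

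*(iii) With probability one,*

$$
\limsup_{T\to\infty}\frac1{\log T}\int_1^T\big(J(K_t)-J^*\big)\,dt\le md .
$$

The proofs are in Appendices B and C.

### 2.4 Comparison to literature

**Ensemble algorithms.** The table lists the known bounds for reaching gain error $\varepsilon$ with a fixed probability, as $\varepsilon\to0$.

| Algorithm | particles | total simulated time | additional assumption | leading constant |
|---|---|---|---|---|
| [1] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | uniform Riccati stability | model dependent |
| [2, Thm. 4] | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-2}\log\frac1\varepsilon)$ | $C^\top C\succ0$ | model dependent |
| (3)–(4) | $1$ | $O(\varepsilon^{-2})$ | none | determined by $md$, for $\lVert\Delta_t\rVert$ |

**Self-interacting approximations.** The analyses in [7, 8] rely on ergodicity of the diffusion obtained by freezing the measure. Here that diffusion can be unstable, since its drift at the initial measure is $-Ay$. It can fail to be ergodic even at the limiting measure (Sec. 3.2). Our proof uses no mixing estimate.

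**Other uses of the simulator.** An exact linear simulator can be identified in $d+m$ calls. Two-point policy gradient needs only polylogarithmic simulation time once a stabilizing gain is known [16]. We therefore make no claim about optimal oracle complexity. The results concern the noise-driven particle mechanism of [1], and sharpness in Prop. 3 refers to the algorithm (3)–(4).

## 3. Examples

### 3.1 Scalar plant

Let $d=m=1$ and $\beta=Q/(DP^2)$. The kernel in Appendix C is $\mathcal G(x)=2e^{-\beta x}-1$, and so

$$
t\,(J(K_t)-J^*)\ \Longrightarrow\ \frac1{1+\beta}\Big(1-\frac{4\beta}{(1+\beta)(1+2\beta)}\Big)\chi^2_1 .
$$

For the integrator $A=0$, we have $\beta=1$ and the limit is $\chi_1^2/6$.

If $Z_t$ is omitted from (4), the closed-loop pole is $A-tD/U_t$. By Girsanov's theorem, the law of $U_t$ has unbounded support. For $A>0$, that pole is therefore unstable with positive probability at every $t>0$.

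### 3.2 A plant whose mean-field process is not ergodic

Let

$$
B=\begin{bmatrix}1\\0\end{bmatrix},\qquad R=1,\qquad Q=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad A=\tfrac12(D-Q).
$$

Assumption 1 holds and $P=I$. The stationary mean-field process solves $d\bar Y_t=-\frac12D\bar Y_t\,dt+B\,d\eta_t$, so its second coordinate never moves. Its time-averaged second moment therefore does not converge to $P^{-1}$.

Nevertheless, $S_t\to P^{-1}$ by Prop. 2. The self-interacting particle succeeds where a trajectory of the exact mean-field process fails.

## 4. Conclusions

For the infinite-horizon LQ problem, the ensemble in the dual EnKF can be replaced by the memory of one particle. The resulting gain is always stabilizing and is asymptotically exact, with an error constant that does not depend on the plant.

The rates proved here are asymptotic, and the finite-time bound (5) is an a posteriori one. We have not analyzed time discretization or nonlinear plants.

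## Appendix A. Proof of Prop. 1

**Normalization.** Replace $(Y,\eta)$ by $(P^{1/2}Y,R^{1/2}\eta)$, and $(A,B,C)$ by $(P^{1/2}AP^{-1/2},\,P^{1/2}BR^{-1/2},\,CP^{-1/2})$. This preserves the form of the algorithm and the values of $J$, $\gamma_t$ and $\Delta_t$. In all the appendices we therefore take $P=I$ and $R=I$. With $G=-A-\frac12Q$, the ARE becomes

$$
A+A^\top=D-Q,\qquad\text{equivalently}\qquad G+G^\top=-D. \tag{A.1}
$$

Set $E_t=S_t-I$ and $\ell_t=E_tC^\top=L_t-C^\top$. The matrix $\ell_t$ lies in the $k$-dimensional space $\mathbb M=\{EC^\top:E\in\mathbb S^d\}$. The pair $W_t=(Y_t,\ell_t)$ solves

$$
dW_t=b_t(W_t)\,dt+(B\,d\eta_t,0),\qquad b_t(y,\ell)=\Big(Gy-\tfrac12\ell Cy,\ \frac{(yy^\top-I)C^\top-\ell}{\tau}\Big). \tag{A.2}
$$

**Existence.** The coefficients are locally Lipschitz. For $V_t(y,\ell)=|y|^2+\frac\tau2\|\ell\|^2$, the terms $y^\top\ell Cy$ cancel and

$$
(\partial_t+b_t\cdot\nabla)V_t=-|B^\top y|^2-\operatorname{Tr}(\ell C)-\tfrac12\|\ell\|^2 . \tag{A.3}
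$$

With $c_0=\operatorname{Tr}D+\frac12\operatorname{Tr}Q$, Itô's formula gives

$$
dV_t(W_t)\le\big(c_0-|B^\top Y_t|^2\big)dt+2Y_t^\top B\,d\eta_t. \tag{A.4}
$$

Hence $Y$, and with it $U$, does not explode, whatever the initial time and state.

**Invertibility.** Work on the event that $\eta$ has quadratic variation $sI$ for all $s$. Suppose $U_tv=0$ for some $t>0$. Then $v^\top Y_s=0$ and $v^\top L_s=0$ on $[0,t]$, so (3) gives $v^\top B\eta_s=\int_0^sv^\top AY_r\,dr$. The right side has finite variation. Therefore $B^\top v=0$, and then $U_tA^\top v=0$. Thus $\ker U_t$ is an $A^\top$-invariant subspace of $\ker B^\top$, and it is trivial by controllability.

**Stability.** The interaction enters the equation for $Y_tY_t^\top$ through an exact derivative:

$$
S_tQY_tY_t^\top+Y_tY_t^\top QS_t=\frac1\tau\frac d{dt}(U_tQU_t).
$$

Itô's formula and integration by parts then yield

$$
AU_t+U_tA^\top+H_t+Y_tY_t^\top=tD+BZ_t+Z_t^\top B^\top,\qquad H_t:=\frac\tau2L_tL_t^\top+\frac12\int_0^tL_sL_s^\top ds\succeq0. \tag{A.5}
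$$

Drop the index $t$ and write $A_K=A+BK$. Since $BKU=-tD-BZ$,

$$
A_KU+UA_K^\top=-tD-H-YY^\top. \tag{A.6}
$$

Suppose $v^*A_K=\lambda v^*$ with $v\neq0$. Controllability gives $B^\top v\ne0$, and (A.6) gives $2\operatorname{Re}\lambda\;v^*Uv\le-t|B^\top v|^2<0$. So $A_K$ is Hurwitz.

**Cost.** Let $X_K$ solve $A_KX_K+X_KA_K^\top=-D$. Then $J(K)=\operatorname{Tr}((Q+K^\top K)X_K)$ and $J^*=\operatorname{Tr}D$. Comparison with (A.6) shows that $X_K\preceq U/t$. By (A.1), the error $\Delta=K+B^\top$ satisfies

$$
\Delta^\top\Delta=Q+K^\top K+A_K+A_K^\top .
$$

It follows that

$$
J(K)-J^*=\operatorname{Tr}(\Delta X_K\Delta^\top)\le\tfrac1t\operatorname{Tr}(\Delta U\Delta^\top). \tag{A.7}
$$

Put $\hat P=tU^{-1}$. From (4) and (A.5),

$$
\operatorname{Tr}(KUK^\top)=2t\operatorname{Tr}A+\operatorname{Tr}\big(\hat P(H+YY^\top)\big)+\operatorname{Tr}(U^{-1}Z^\top Z).
$$

Combining this with the formula for $\Delta^\top\Delta$, with (A.6), and with $2\operatorname{Tr}A=\operatorname{Tr}(D-Q)$ gives

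$$
\operatorname{Tr}(\Delta U\Delta^\top)=\operatorname{Tr}\big(Q(U-tI)\big)+\operatorname{Tr}\big((\hat P-I)(H+YY^\top)\big)+\operatorname{Tr}(U^{-1}Z^\top Z). \tag{A.8}
$$

Now $H=\int\Lambda\Lambda^\top\nu(d\Lambda)$ for the measure

$$
\nu=\frac12\int_0^t\delta_{L_s}\,ds+\frac{t^2}{2\tau}\,\delta_{\hat L}+\frac t{2\tau}\,\delta_0 ,
$$

which has total mass $t$. Since $\hat L=\hat P^{-1}C^\top$, every $\Lambda$ satisfies

$$
\operatorname{Tr}\big(\Lambda^\top(\hat P-I)\Lambda\big)+\tfrac1t\operatorname{Tr}\big(Q(U-tI)\big)=\|\hat P^{1/2}(\Lambda-\hat L)\|^2-\|\Lambda-C^\top\|^2 .
$$

Integrate this against $\nu$ and substitute in (A.8). Discard the nonpositive terms $-\|\Lambda-C^\top\|^2$ and $-|Y|^2$, and use $t/\tau\le1$. The result is $\operatorname{Tr}(\Delta U\Delta^\top)\le t\gamma_t$, and (A.7) completes the proof. ∎

## Appendix B. Proof of Prop. 2

In the normalized coordinates, (6) reads $\limsup V_t(W_t)/\log t\le k+2$. We first prove this for almost every starting point. We then show that the actual starting point is not exceptional.

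**Lemma 1.** *Fix $t_0\ge0$. For Lebesgue-almost every $w\in\mathbb R^d\times\mathbb M$, the solution of (A.2) with $W_{t_0}=w$ satisfies (6) almost surely.*

*Proof.* Let $\rho_t=\tau^ke^{-V_t/2}$. We have

$$
\nabla\cdot b_t=-\tfrac12\operatorname{Tr}D-\tfrac12\operatorname{Tr}(\ell C)-\frac k\tau,\qquad\operatorname{Tr}(D\nabla_y^2\rho_t)=\big(|B^\top y|^2-\operatorname{Tr}D\big)\rho_t .
$$

Together with (A.3), these show that $\rho_t$ is a supersolution of the Fokker–Planck equation:

$$
\partial_t\rho_t+\nabla\cdot(b_t\rho_t)-\tfrac12\operatorname{Tr}(D\nabla_y^2\rho_t)=\tfrac14\|\ell\|^2\rho_t\ge0. \tag{B.1}
$$

We claim that, for measurable $g\ge0$ and $t\ge t_0$,

$$
\int\rho_{t_0}(w)\,\mathsf E_{t_0,w}[g(W_t)]\,dw\le\int g(w)\rho_t(w)\,dw. \tag{B.2}
$$

The noise is additive, so for each noise path (A.2) reduces to an ordinary differential equation. The map $w\mapsto W_t$ is thus a diffeomorphism between open sets, with Jacobian $\exp\int_{t_0}^t\nabla\cdot b_s(W_s)\,ds$. Let $\hat W$ be the solution run backward from $\hat W_t=w'$, and set

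$$
\zeta_r=\rho_{t-r}(\hat W_{t-r})\exp\Big(-\int_{t-r}^t\nabla\cdot b_s(\hat W_s)\,ds\Big),
$$

with $\zeta_r=0$ from the time of a backward explosion onward. By a change of variables, the left side of (B.2) equals $\int g(w')\,\mathsf E[\zeta_{t-t_0}]\,dw'$.

The process $r\mapsto\hat W_{t-r}$ has drift $-b_{t-r}$ and is driven by the Wiener process $\eta_{t-r}-\eta_t$. By Itô's formula and (B.1), $\zeta$ is a nonnegative local supermartingale up to explosion. Fatou's lemma gives $\mathsf E[\zeta_{t-t_0}]\le\rho_t(w')$, which proves (B.2).

Now draw $W_{t_0}$ from the density proportional to $\rho_{t_0}$, and fix $\theta\in(0,1)$. By (B.2), $\mathsf E\,e^{\theta V_n(W_n)/2}=O(n^{k/2})$. By (A.4), $e^{\theta(V_t(W_t)-c_0t)/2}$ is a supermartingale. The maximal inequality gives

$$
\mathsf P\Big(\sup_{n\le t\le n+1}V_t(W_t)>a\log n\Big)=O\big(n^{(k-\theta a)/2}\big).
$$

This is summable when $\theta a>k+2$. The Borel–Cantelli lemma, with $\theta\uparrow1$, gives (6) for this initial law. Its density is everywhere positive, so the lemma follows. ∎

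The generator of $(t,Y_t,U_t)$ on $(-1,\infty)\times\mathbb R^d\times\mathbb S^d$ is $f_0+\frac12\sum_{j=1}^m f_j^2$, where

$$
f_0=\Big(1,\ -Ay-\frac{UQy}{2\tau},\ yy^\top\Big),\qquad f_j=(0,Be_j,0).
$$

We use two classical theorems.

- **Nagano [17].** If the Lie algebra generated by real-analytic vector fields has rank $r$ at a point, then the point lies on an $r$-dimensional analytic submanifold to which all the fields are tangent.
- **Hörmander [18].** On an open set where the Lie algebra generated by $f_0,\dots,f_m$ has full rank, every distributional solution of $(f_0+\frac12\sum_jf_j^2)^*\mu=0$ is a smooth function.

**Lemma 2.** *The Lie algebra generated by $f_0,\dots,f_m$ has full rank at the origin.*

*Proof.* Suppose not. Nagano's theorem gives an analytic function $\phi$ near the origin, with $d\phi(0)\ne0$, that vanishes along the trajectories of $f_0+\sum_ju_j(t)f_j$ started at the origin, as long as they stay in a fixed neighborhood. We use piecewise continuous controls.

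Apply the control $\epsilon u$. The state $Y^\epsilon$ is odd in $\epsilon$ and $U^\epsilon$ is even, with

$$
Y^\epsilon=\epsilon y+O(\epsilon^3),\quad U^\epsilon=\epsilon^2M+O(\epsilon^4),\qquad\dot y=-Ay+Bu,\quad y_0=0,\quad M_t=\int_0^ty_sy_s^\top ds .
$$

We expand the identity $\phi(t,Y_t^\epsilon,U_t^\epsilon)=0$ in powers of $\epsilon$.

*Orders zero and one.* These give $\phi(t,0,0)=0$ and, by controllability, $\nabla_y\phi(t,0,0)=0$ for small $t\ge0$. Hence $\nabla_U\phi(0)\ne0$. Fix a small $T>0$ with $\Gamma:=\nabla_U\phi(T,0,0)\ne0$.

The part of $\phi(T,y,U)$ that is even in $y$ also vanishes at $(Y^\epsilon_T,U^\epsilon_T)$. It has the form

$$
\operatorname{Tr}(\Gamma U)-y^\top\Pi y+\psi(y,U)+O\big((|y|^2+\|U\|)^3\big),
$$

where $\Pi\in\mathbb S^d$ and $\psi$ is a polynomial with $\psi(\epsilon y,\epsilon^2U)=\epsilon^4\psi(y,U)$.

*Order two.* For every control, $\operatorname{Tr}(\Gamma M_t)=y_t^\top\Pi y_t$ at $t=T$. By delaying the control, the same holds for all $t\le T$. Differentiating, and using controllability, we obtain $y^\top\Gamma y=2y^\top\Pi(-Ay+Bu)$ for all vectors $y$ and $u$. Therefore

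$$
\Pi B=0,\qquad\Gamma=-A^\top\Pi-\Pi A,\qquad\Pi\ne0 .
$$

*Order four.* By these relations, every controlled trajectory satisfies

$$
\frac d{dt}\big[\operatorname{Tr}(\Gamma U)-Y^\top\Pi Y\big]=\frac{Y^\top\Pi UQY}{\tau}.
$$

The terms of order $\epsilon^4$ thus give

$$
\int_0^T\frac{h(t)}{1+t}\,dt=-\psi(y_T,M_T),\qquad h(t):=y_t^\top\Pi M_tQy_t .
$$

Take any control on $[0,T/3]$, and extend it so that $y$ vanishes from time $2T/3$ onward. Delaying it by $a\in[0,T/3]$ does not change $(y_T,M_T)$. Hence $\int_0^{2T/3}h(t)(1+t+a)^{-1}dt$ is constant for these $a$, and by analyticity for all $a\ge0$. Its expansion at $a=\infty$ shows that all moments of $h$ vanish.

So $h=0$ on $[0,T/3]$ for every control. If the control is real-analytic, it follows that $h=0$ on $[0,\infty)$.

*Contradiction.* Take $u=e^{zt}v+\kappa e^{z't}v'$ with real $z,z'>\|A\|$. Put $q=(zI+A)^{-1}Bv$ and $q'=(z'I+A)^{-1}Bv'$. As $t\to\infty$,

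$$
y_t=e^{zt}(q+o(1))+\kappa e^{z't}(q'+o(1)).
$$

The leading terms of the coefficients of $\kappa^0$ and $\kappa^1$ in $h$ give

$$
(q^\top\Pi q)\,|Cq|^2=0,\qquad(q'^\top\Pi q)\,|Cq|^2+(q^\top\Pi q)(q^\top Qq')=0 .
$$

By controllability, the vectors $q'$ span $\mathbb R^d$, as do the vectors $q$. Thus $\Pi q=0$ whenever $Cq\ne0$. Since $C\neq0$, the analytic map $(z,v)\mapsto Cq$ is nonzero on a dense set. Therefore $\Pi q=0$ for all $q$, and $\Pi=0$. This is a contradiction. ∎

**Proof of (6).** By Lemma 2, the rank is full on a neighborhood $\mathcal O$ of the origin. The measure $dt\,\mathsf P((Y_t,U_t)\in\cdot)$ solves the forward equation for $t>0$. By Hörmander's theorem, it has a density on $\mathcal O\cap\{t>0\}$.

Let $\mathcal Z$ be the Borel set of starting points $(t_0,y,U)$, $t_0\ge0$, from which (6) fails with positive probability. At each time, the map $U\mapsto\ell$ is affine and onto $\mathbb M$. Lemma 1 therefore shows that $\mathcal Z$ is Lebesgue-null. Hence $\mathsf P((t,Y_t,U_t)\in\mathcal Z\cap\mathcal O)=0$ for almost every $t>0$. For these $t$, the Markov property gives

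$$
\mathsf P\big(\text{(6) fails}\big)\le\mathsf P\big((t,Y_t,U_t)\notin\mathcal O\big).
$$

The right side tends to zero as $t\downarrow0$.

**Proof of (7).** Define $\bar E_t=\int_0^tE_s\,ds$ and the linear operators

$$
\mathcal AE=-GE-EG^\top,\qquad\mathcal QE=\tfrac12(QE+EQ),\qquad\mathcal BZ=BZ+Z^\top B^\top .
$$

Substitute $U_t=\tau(I+E_t)$ and $L_tL_t^\top=Q+2\mathcal QE_t+\ell_t\ell_t^\top$ in (A.5). Using (A.1), we get

$$
\tau\mathcal AE_t+\mathcal Q\bar E_t=\mathcal BZ_t-r_t,\qquad r_t=D-\tfrac12Q+Y_tY_t^\top+\tfrac\tau2\ell_t\ell_t^\top+\tfrac12\int_0^t\ell_s\ell_s^\top ds. \tag{B.3}
$$

By (6) and the identity $2\mathcal QE_s=\ell_sC+C^\top\ell_s^\top$,

$$
r_t=O(\log^2t),\qquad\mathcal Q\bar E_t=O(\sqrt{t\log t}),\qquad\operatorname{Tr}U_t=O(t\log t).
$$

Each entry of $Z_t$ has quadratic variation at most $\operatorname{Tr}U_t$. The law of the iterated logarithm gives $Z_t=o(t)$. Hence $\mathcal AE_t\to0$, and (6) also gives $E_tC^\top\to0$.

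The map $E\mapsto(\mathcal AE,EC^\top)$ is injective on $\mathbb S^d$. Indeed, if both components vanish, then $AE=-EA^\top$ and $CE=0$. The range of $E$ is then an $A$-invariant subspace of $\ker C$, and it is trivial by observability.

It follows that $E_t\to0$. In turn, $\operatorname{Tr}U_t=O(t)$ and $Z_t=O(\sqrt{t\log\log t})$. A second use of (B.3) and injectivity gives $E_t=O(\sqrt{\log t/t})$. Expanding the inverse in (4),

$$
\tau\Delta_t=\tau B^\top E_t-Z_t+O(\log t), \tag{B.4}
$$

which proves the rate for $K_t$. Finally, $U_t^{-1}=O(1/t)$, and each of the four terms that it multiplies in (5) is $O(\log^2t)$. ∎

## Appendix C. Proof of Prop. 3

We have $\mathcal B^*E=2B^\top E$, and $\mathcal Q$ is self-adjoint with $\langle E,\mathcal QE\rangle=\|CE\|^2$. Equation (A.1) gives

$$
\mathcal A+\mathcal A^*=\tfrac12\mathcal B\mathcal B^*. \tag{C.1}
$$

**Proof of (i).** The operator $\mathcal A$ may be singular, as it is in Sec. 3.2. Let $\mathbb S_0=\ker\mathcal A$ and $\mathbb S_1=\mathbb S_0^\perp$. By (C.1), both $\mathcal B^*$ and $\mathcal A^*$ vanish on $\mathbb S_0$. So $\mathcal B$ takes values in $\mathbb S_1$, and $\mathcal A$ restricts to a bijection $\mathcal A_1$ of $\mathbb S_1$.

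By the injectivity proved in Appendix B, the block $\mathcal Q_{00}$ of $\mathcal Q$ is positive definite. Define

$$
\tilde{\mathcal Q}=\mathcal Q_{11}-\mathcal Q_{10}\mathcal Q_{00}^{-1}\mathcal Q_{01}\succeq0,\qquad\mathcal T=\mathcal A_1^{-1}\tilde{\mathcal Q},
$$

with $\tilde{\mathcal Q}=\mathcal Q$ if $\mathbb S_0=\{0\}$. Let the superscript $1$ denote the component in $\mathbb S_1$. Eliminating the $\mathbb S_0$ component of $\bar E_t$ from (B.3) gives

$$
\tau\frac d{dt}\bar E^1_t+\mathcal T\bar E_t^1=\mathcal A_1^{-1}\mathcal BZ_t+O(\log^2t). \tag{C.2}
$$

Suppose $\mathcal Tv=\lambda v$ with $v\neq 0$ and $\lambda\ne0$. Then $\tilde{\mathcal Q}v=\lambda\mathcal A_1v\ne0$, so $\langle v,\tilde{\mathcal Q}v\rangle>0$. Also, $\operatorname{Re}(1/\lambda)\langle v,\tilde{\mathcal Q}v\rangle=\operatorname{Re}\langle v,\mathcal A_1v\rangle\ge0$. Thus $\operatorname{Re}\lambda\ge0$, and $e^{-x\mathcal T}$ grows at most polynomially in $x\ge0$.

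Solve (C.2) by variation of constants and integrate by parts. For some constant $c$,

$$
\tau E_t^1=\int_0^t\Big(\frac{1+s}{1+t}\Big)^{\mathcal T}\mathcal A_1^{-1}\mathcal B\,dZ_s+O(\log^ct).
$$

Since $B^\top E_t=\frac12\mathcal B^*E^1_t$, equation (B.4) becomes

$$
\tau\Delta_t=\int_0^t\mathcal G\Big(\log\frac{1+t}{1+s}\Big)dZ_s+O(\log^ct),\qquad\mathcal G(x)=\tfrac12\mathcal B^*e^{-x\mathcal T}\mathcal A_1^{-1}\mathcal B-I .
$$

Fix $t$ and pair the stochastic integral with $\Lambda\in\mathbb R^{m\times d}$. Its quadratic variation is $\int_0^t\operatorname{Tr}\big((\mathcal G^*\Lambda)^\top(\mathcal G^*\Lambda)\,dU_s\big)$. We have $U_s=(1+s)I+O(\sqrt{s\log s})$. Integration by parts then shows that this quadratic variation, divided by $\tau$, converges almost surely to $\langle\Lambda,\mathcal C\Lambda\rangle$, where

$$
\mathcal C=\int_0^\infty e^{-x}\mathcal G(x)\mathcal G(x)^*dx .
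$$

The central limit theorem for continuous martingales gives $\sqrt t\,\Delta_t\Rightarrow\xi\sim\mathcal N(0,\mathcal C)$.

To bound $\mathcal C$, let $z=\frac12+i\omega$. The Laplace transform of $\mathcal G$ at $z$ is $\mathcal F(z)/z$, where

$$
\mathcal F(z)=\tfrac12\mathcal B^*(\mathcal A_1+\tilde{\mathcal Q}/z)^{-1}\mathcal B-I .
$$

For complex $\Lambda$ and $v=(\mathcal A_1+\tilde{\mathcal Q}/z)^{-1}\mathcal B\Lambda$, identity (C.1) gives

$$
\|\mathcal F(z)\Lambda\|^2=\|\Lambda\|^2+\tfrac14\|\mathcal B^*v\|^2-\operatorname{Re}\langle v,\mathcal B\Lambda\rangle=\|\Lambda\|^2-\operatorname{Re}(1/z)\langle v,\tilde{\mathcal Q}v\rangle. \tag{C.3}
$$

So $\mathcal F(z)$ is a contraction. By Plancherel's theorem,

$$
\mathcal C=\frac1{2\pi}\int_{\mathbb R}\frac{\mathcal F(z)\mathcal F(z)^*}{\frac14+\omega^2}\,d\omega\preceq I .
$$

Let $X=X_{K^\infty}$ and $A_\infty=A-D$. By (A.1),

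$$
A_\infty(I-X)+(I-X)A_\infty^\top=-Q, \tag{C.4}
$$

and hence $0\preceq X\preceq I$. By (A.7) and the continuity of $K\mapsto X_K$, we have $t(J(K_t)-J^*)\Rightarrow\operatorname{Tr}(\xi X\xi^\top)$. This limit is a weighted sum of $md$ independent $\chi_1^2$ variables, with weights in $[0,1]$.

**Proof of (ii).** In the original coordinates, $S=P^{-1}$ solves $AS+SA^\top+\epsilon^2S^2=D$. By the implicit function theorem and uniqueness of the positive definite solution, $S$ converges as $\epsilon\to0$ to the controllability Gramian of $(-A,BR^{-1/2})$, which is positive definite.

The normalized matrices therefore converge. In particular, $Q\to0$, while $G$ and $A_\infty=-A^\top-Q$ have Hurwitz limits. So $\mathcal A$ has a uniformly bounded inverse for small $\epsilon$, and $\tilde{\mathcal Q}\to0$. Since $|1/z|\le2$, (C.3) shows that all singular values of $\mathcal F(z)$ tend to one, uniformly in $\omega$. Hence $\mathcal C\to I$. Finally, $X\to I$ by (C.4).

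**Proof of (iii).** By (C.1), $\|B^\top E\|^2=\langle E,\mathcal AE\rangle$. Squaring (B.4) and using (B.3),

$$
\|\Delta_t\|^2=\frac{\|Z_t\|^2}{\tau^2}-\frac{\langle E_t,\mathcal Q\bar E_t\rangle}\tau+O(t^{-3/2}\log^3t).
$$

The remainder is integrable at infinity. Since $2\langle E_t,\mathcal Q\bar E_t\rangle=\frac d{dt}\|C\bar E_t\|^2$, integration by parts gives $\int_0^T\langle E_t,\mathcal Q\bar E_t\rangle\,dt/\tau\ge0$. For the first term, Itô's formula gives

$$
\int_0^T\frac{\|Z_t\|^2}{\tau^2}\,dt=m\int_0^T\frac{|Y_t|^2}\tau\,dt+2\int_0^T\frac{(Z_tY_t)^\top d\eta_t}\tau-\frac{\|Z_T\|^2}{1+T}.
$$

Because $\operatorname{Tr}U_t/t\to d$, the first term on the right is $(md+o(1))\log T$. Because $\|Z_t\|^2=O(t\log\log t)$, the martingale has quadratic variation $O(\log T\,\log\log T)$, and so it is $o(\log T)$. Therefore $\int_1^T\|\Delta_t\|^2dt\le(md+o(1))\log T$. By (A.7), $J(K_t)-J^*\le(1+o(1))\|\Delta_t\|^2$, and the claim follows. ∎

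## References

[1] A. A. Joshi, A. Taghvaei, P. G. Mehta, S. P. Meyn, Controlled interacting particle algorithms for simulation-based reinforcement learning, *Systems & Control Letters* 170 (2022) 105392. arXiv:2107.01244.

[2] A. A. Joshi, H.-S. Chang, A. Taghvaei, P. G. Mehta, S. P. Meyn, Interacting particle systems for fast linear quadratic RL, arXiv:2406.11057.

[3] A. N. Bishop, P. Del Moral, On the stability of matrix-valued Riccati diffusions, *Electron. J. Probab.* 24 (2019).

[4] P. Del Moral, B. Nasri, B. Rémillard, Fluctuations and long-time stability of multivariate ensemble Kalman filters, arXiv:2601.17392.

[5] M. Benaïm, M. Ledoux, O. Raimond, Self-interacting diffusions, *Probab. Theory Related Fields* 122 (2002).

[6] V. Kleptsyn, A. Kurtzmann, Ergodicity of self-attracting motion, *Electron. J. Probab.* 17 (2012).

[7] K. Du, Y. Jiang, J. Li, Empirical approximation to invariant measures for McKean–Vlasov processes: mean-field interaction vs self-interaction, *Bernoulli* 29 (2023). arXiv:2112.14112.

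[8] K. Du, Z. Ren, F. Suciu, S. Wang, Self-interacting approximation to McKean–Vlasov long-time limit: a Markov chain Monte Carlo method, arXiv:2311.11428.

[9] W. G. Hoover, Canonical dynamics: equilibrium phase-space distributions, *Phys. Rev. A* 31 (1985).

[10] A. Jones, B. Leimkuhler, Adaptive stochastic methods for sampling driven molecular systems, *J. Chem. Phys.* 135 (2011).

[11] N. Ding, Y. Fang, R. Babbush, C. Chen, R. D. Skeel, H. Neven, Bayesian sampling using stochastic gradient thermostats, *Adv. Neural Inf. Process. Syst.* 27 (2014).

[12] T. Kailath, Some new algorithms for recursive estimation in constant linear systems, *IEEE Trans. Inform. Theory* 19 (1973).

[13] D. L. Kleinman, An easy way to stabilize a linear constant system, *IEEE Trans. Automat. Control* 15 (1970).

[14] C. De Persis, P. Tesi, Formulas for data-driven control: stabilization, optimality, and robustness, *IEEE Trans. Automat. Control* 65 (2020).

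[15] F. Zhao, F. Dörfler, A. Chiuso, K. You, Data-enabled policy optimization for direct adaptive learning of the LQR, arXiv:2401.14871.

[16] H. Mohammadi, A. Zare, M. Soltanolkotabi, M. R. Jovanović, Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem, *IEEE Trans. Automat. Control* 67 (2022).

[17] T. Nagano, Linear differential systems with singularities and an application to transitive Lie algebras, *J. Math. Soc. Japan* 18 (1966).

[18] L. Hörmander, Hypoelliptic second order differential equations, *Acta Math.* 119 (1967).
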